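# The Speed of Parallel Successive Overrelaxation for Symmetric Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel successive overrelaxation (SOR) method of Mangasarian and De Leone for a symmetric positive definite linear complementarity problem. Let $1/\kappa$ be the least eigenvalue of the diagonally scaled matrix, and let $1-1/\chi$ be the largest eigenvalue of the block Jacobi matrix of the partition. Whatever fixed relaxation factor is given to each row, the worst-case convergence time is at least $\frac12\max\{\sqrt\kappa,\chi\}$ sweeps. For diagonally dominant matrices, explicit factors attain this bound up to an absolute constant.

We then remove the term $\chi$ by overrelaxing the values that the processors exchange. The new method uses one sweep and one exchange per iteration, and admits every factor in $(0,2)$ on every partition. Its convergence time is $O(\sqrt\kappa)$ for diagonally dominant matrices. For any positive definite matrix its rate bound is within a factor $O(1+\sigma)$ of that of serial SOR, where $\sigma$ measures the coupling between blocks.

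The upper bounds follow from a general theorem: the global convergence factor of any regular splitting of a positive definite matrix, on any closed convex set, is at most the numerical radius of the splitting pencil. For two copies of the splitting, some convex set attains this factor.

**AMS Subject Classifications:** 90C33, 65F10, 65Y05, 47A12

**Key Words:** Parallel algorithms, complementarity problem, successive overrelaxation, rate of convergence, numerical range

## 1. Introduction

This paper asks how much of the speed of successive overrelaxation survives when the work is divided among processors. The problem is to find $z\in R^n$ with

$$Mz+q\ge0,\qquad z\ge0,\qquad z^T(Mz+q)=0, \tag{1}$$

where $M$ is symmetric. Except in Theorem 2.4 and Section 6, $M$ is positive definite. The solution $\bar z$ of (1) is then the unique minimizer on $R^n_+$ of

$$f(z):=\tfrac12z^TMz+q^Tz .$$

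Mangasarian and De Leone (Ref. 1) gave each processor a block of rows, to be swept once between exchanges of data. They proved convergence for relaxation factors $\omega<2/(1+\sigma)$, where $\sigma$ measures the coupling between blocks. For small $\sigma$ this is nearly the serial interval $(0,2)$ of Refs. 2-3. But the reason for taking $\omega$ near 2 is speed, and their analysis gives no rate for the sweeps.

Luo and Tseng (Ref. 4) later proved linear convergence of splitting methods, with a factor that depends on an error bound. Further estimates for composite quadratic problems appear in Refs. 5-6. The classical square-root gain from overrelaxation (Ref. 7) concerns serial sweeps on linear equations. For linear equations the method of Ref. 1 is now called hybrid SOR, and Ref. 8 analyzes it as a multigrid smoother, with row-dependent $\ell_1$ weights. I know of no earlier sharp estimate of its speed as a solver for a general partition.

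We prove three results.

1. **The rate of a splitting** (Theorem 3.1). A regular splitting $M=B+C$ converges on every closed convex set, from the first iteration, with factor at most $\max_x|x^*Cx|/|x^*Bx|$, where $x$ ranges over complex vectors. For the direct sum of two copies of the splitting, this is the exact worst case over convex sets.

2. **The price of the partition** (Theorems 4.1 and 4.2). No fixed row factors bring the convergence time of parallel SOR below $\frac12\max\{\sqrt\kappa,\chi\}$. For diagonally dominant $M$ the best time is of order $\sqrt\kappa+\chi$, the serial SOR time plus the block Jacobi time. For the five-point obstacle problem cut into strips, adding processors therefore gains at most a constant factor.

3. **Removing the price** (Theorem 5.3). If the exchanged values are overrelaxed too, every $\omega\in(0,2)$ is admissible. The time is $O(\sqrt\kappa)$ for every diagonally dominant $M$ and every partition. For general positive definite $M$, the bound of result 1 is within a factor $20+6\sigma$ of the serial bound.

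Reorderings can make the serial sweep itself parallel when the graph of $M$ is suitably structured (Ref. 9). Result 3 needs no such structure. Accelerated gradient methods (Ref. 10) also have a square-root rate, and we do not claim to improve on their order.

Section 2 states the algorithms and two published theorems. Sections 3, 4 and 5 prove the three results in turn. Section 6 treats semidefinite problems and linear programs.

Our notation is as follows. We write $M=L+D+L^T$, with $D$ diagonal and $L$ strictly lower triangular. Let $\{I_1,\dots,I_k\}$ be any partition of $\{1,\dots,n\}$. The matrix $M_0$ keeps the entries of $M$ whose two indices lie in the same block, $K$ is its strictly lower triangular part, and $L_1:=L-K$. For $\ell\in I_j$ put

$$\sigma_\ell:=\sum_{s\notin I_j}|M_{\ell s}|/M_{\ell\ell},\qquad \sigma:=\max_\ell\sigma_\ell,\qquad \Sigma:=\operatorname{diag}(\sigma_\ell M_{\ell\ell}).$$

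For symmetric $N$, let $[N]$ be the largest eigenvalue of $M^{-1}N$, and define

$$\kappa:=[D]\ge1,\qquad \chi:=[M_0],\qquad \psi:=[\Sigma]\le\sigma\kappa .$$

The largest eigenvalue of the block Jacobi matrix $I-M_0^{-1}M$ is $1-1/\chi$. We write $\delta:=2/\omega-1$ and $\delta_\ell:=2/\omega_\ell-1$. The conjugate transpose of $x$ is $x^*$, the Euclidean norm is $\|x\|$, and $\|x\|_N^2:=x^*Nx$. Diagonal dominance means $M_{\ell\ell}\ge\sum_{s\ne\ell}|M_{\ell s}|$ for all $\ell$.

## 2. Preliminary Background

A real matrix $B$ defines a *regular splitting* of $M$ if $Q:=B+B^T-M$ is positive definite. This is the convergence condition of Refs. 1 and 3.

**Algorithm 2.1 (Splitting method)** Let $Z$ be a closed convex set and $z^0\in Z$. For $i=0,1,\dots$, let $z^{i+1}\in Z$ satisfy

$$(z-z^{i+1})^T\big(B(z^{i+1}-z^i)+Mz^i+q\big)\ge0\quad\text{for all } z\in Z. \tag{2}$$

For a regular splitting $B$ is positive definite, so $z^{i+1}$ exists and is unique. With $Z=R^n_+$ and $B=D/\omega+L$ this is serial projected SOR, for which $Q=\delta D$.

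**Algorithm 2.2 (Parallel SOR)** Let $\Omega=\operatorname{diag}(\omega_\ell)$ have positive diagonal and let $z^0\ge0$. For $i=0,1,\dots$, let

$$z^{i+1}=\Big(z^i-\Omega D^{-1}\big(Mz^i+q+K(z^{i+1}-z^i)\big)\Big)_+ .$$

This is (2) with $Z=R^n_+$ and $B=\Omega^{-1}D+K$. The $k$ blocks can be swept at the same time. Ref. 1 uses one factor for all rows, or one for each block. We allow one for each row.

**Definition 2.3 (Convergence time)** The *convergence time* of a method for (1), for a given $M$, is

$$S:=\sup_{q,\ z^0\ge0,\ z^0\ne\bar z}\ \sum_{i=0}^\infty\left(\frac{f(z^i)-f(\bar z)}{f(z^0)-f(\bar z)}\right)^{1/2}.$$

For a stationary one-step descent method, $S$ is within a factor 2 of the number of sweeps needed in the worst case to divide $f-f(\bar z)$ by 4. Indeed, the terms of the sum are nonincreasing, so $\lfloor 2S\rfloor$ sweeps suffice. Conversely, if $h$ sweeps always suffice, then $S\le2h$.

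We shall use two known results.

**Theorem 2.4 (Luo and Tseng, Ref. 4)** Let $M$ be symmetric positive semidefinite, let $Z$ be a polyhedron on which $f$ is bounded below, and let the splitting be regular. Then the iterates of Algorithm 2.1 converge R-linearly to a minimizer of $f$ on $Z$.

**Theorem 2.5 (Ando, Ref. 11)** If $|x^*Jx|\le x^*x$ for all $x\in C^n$, then there is a Hermitian $\Pi$ for which

$$\begin{bmatrix}I-\Pi&J/2\\J^*/2&\Pi\end{bmatrix}$$

is positive semidefinite.

If $J$ is real, we may replace $\Pi$ by its real part. Factoring the block matrix as $[X\ \ {-Y}]^T[X\ \ {-Y}]$ then gives real matrices $X,Y$ with

$$X^TX+Y^TY=I,\qquad J=-2X^TY. \tag{3}$$

## 3. The Rate of a Splitting Method

For a regular splitting define

$$\tau(B):=\max_{0\ne x\in C^n}\frac{|x^*Bx|^2}{(x^*Mx)(x^*Qx)},\qquad r:=\max_{0\ne x\in C^n}\frac{|x^*(M-B)x|}{|x^*Bx|}.$$

The identity $|x^*(M-B)x|^2=|x^*Bx|^2-(x^*Mx)(x^*Qx)$ gives $r^2=1-1/\tau(B)$. Applied to eigenvectors, this identity is the classical proof that linear SOR converges (Ref. 7). We show that its extreme value over all complex vectors governs the constrained iteration.

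**Theorem 3.1 (Global rate)** Let $M$ be positive definite and let the splitting be regular.

(a) For every $q$, every closed convex $Z$ and every $z^0\in Z$, the iterates of Algorithm 2.1 satisfy

$$f(z^i)-\min_Zf\ \le\ 14\,r^{2i}\,\big(f(z^0)-\min_Zf\big),\qquad i=0,1,\dots \tag{4}$$

In particular $S\le8\tau(B)$.

(b) The splitting $B\oplus B$ of $M\oplus M$ has the same value of $r$. For it there are $q$, $Z$ and a nonoptimal $z^0$ such that (4) is an equality with 1 in place of 14.

**Proof** (a) If $r=0$, then $B=M$ and one step solves the problem. So let $0<r<1$. After the change of variables $z\mapsto M^{1/2}z$ we may assume that $M=I$.

For any complex number $b$,

$$|(1-r^2)b-1|^2-r^2=(1-r^2)\big(|1-b|^2-r^2|b|^2\big).$$

Taking $b=x^*Bx$ with $\|x\|=1$ shows that $J:=((1-r^2)B-I)/r$ satisfies the hypothesis of Theorem 2.5. Let $X,Y$ be as in (3).

Let $\bar z$ minimize $f$ on $Z$. Put $e_i:=z^i-\bar z$ and $h_i:=(\bar z+q)^Te_i\ge0$, so that

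$$f(z^i)-f(\bar z)=h_i+\tfrac12\|e_i\|^2 .$$

For $i\ge1$ set

$$a:=e_i-r^2e_{i-1},\qquad c:=r(e_i-e_{i-1}),\qquad \xi_i:=Xa-Yc .$$

By the definition of $J$,

$$Be_i+(I-B)e_{i-1}=\frac{a+Jc}{1-r^2}.$$

Apply (2) for the step from $z^{i-1}$ to $z^i$, with the point $z=(1-r^2)\bar z+r^2z^{i-1}\in Z$. Since $z-z^i=-a$, we obtain from (3)

$$(1-r^2)(h_i-r^2h_{i-1})\le-\|a\|^2-a^TJc=-\|\xi_i\|^2-\|Ya\|^2+\|Yc\|^2 .$$

Expansion of the squares gives

$$\|Ya\|^2-\|Yc\|^2=(1-r^2)\big(\|Ye_i\|^2-r^2\|Ye_{i-1}\|^2\big).$$

Hence $V_i:=r^{-2i}(h_i+\|Ye_i\|^2)$ satisfies

$$V_i+\frac1{1-r^2}\sum_{j=1}^i\|r^{-j}\xi_j\|^2\le V_0\le\nu^2,\qquad \nu^2:=2\big(f(z^0)-f(\bar z)\big). \tag{5}$$

This controls $h_i$ and $Ye_i$. To control $Xe_i$, let $w_i:=r^{-i}(X-rY)e_i$. Substitution gives

$$w_i=r\,w_{i-1}+r^{-i}\xi_i-(1-r^2)\,r^{-(i-1)}Ye_{i-1}.$$

We have $\|w_0\|\le2\nu$ and $\|r^{-j}Ye_j\|\le\nu$ for all $j$. Unrolling the recursion, and applying the Cauchy-Schwarz inequality and (5) to the terms in $\xi_j$, yields

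$$\|w_i\|\le2r^i\nu+\sqrt{\nu^2-V_i}+(1+r)(1-r^i)\nu\le2\nu+\sqrt{\nu^2-V_i}.$$

Consequently

$$\|r^{-i}Xe_i\|\le\|w_i\|+\sqrt{V_i}\le(2+\sqrt2)\nu .$$

Since $\|e_i\|^2=\|Xe_i\|^2+\|Ye_i\|^2$, it follows that

$$r^{-2i}\big(f(z^i)-f(\bar z)\big)\le V_i+\tfrac12(2+\sqrt2)^2\nu^2\le7\nu^2 .$$

This is (4). Summing square roots gives $S\le\sqrt{14}/(1-r)\le2\sqrt{14}\,\tau(B)\le8\tau(B)$.

(b) The inequality $|x^*Bx|\le\tau^{1/2}(x^*Mx)^{1/2}(x^*Qx)^{1/2}$ passes to direct sums by the Cauchy-Schwarz inequality. So doubling does not change $\tau$ or $r$.

Identify $R^n\oplus R^n$ with $C^n$, and let $x$ attain the maximum that defines $r$. Take $q=0$, $Z=\{tx:t\in C\}$ and $z^0=x$. Writing $z^i=t_ix$, condition (2) becomes

$$(x^*Bx)\,t_{i+1}+\big(x^*(M-B)x\big)\,t_i=0 .$$

Thus $|t_i|=r^i$, and $f(z^i)=r^{2i}f(z^0)$. ∎

**Remark 3.2** Without constraints, (4) with the constant 4 follows from the theorem of Okubo and Ando (Ref. 12) on discs containing the numerical range. Comparing with the point $(1-r^2)\bar z+r^2z^{i-1}$ is a form of the weighted off-by-one inequality of Lessard, Recht and Packard (Ref. 13). What is added here is that this inequality and (3) together give exactly the factor $r$, with an absolute constant. Part (b) does not assert that the orthant is the worst set for a given $B$.

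For serial SOR write $\tau(\omega):=\tau(D/\omega+L)$, and let

$$\beta:=\max_{0\ne x\in C^n}\frac{|x^*(D/2+L)x|^2}{(x^*Mx)(x^*Dx)} .$$

This is a numerical range analogue of the constant in the energy norm estimates for SOR in Ref. 14. A coordinate vector shows that $\beta\ge1/4$. We shall twice use the elementary fact that

$$|\lambda|\le\frac a2\quad\Longrightarrow\quad\Big|\frac a2+\lambda\Big|^2\le\frac a2\,(a+2\operatorname{Re}\lambda). \tag{6}$$

**Lemma 3.3 (Serial SOR)** For $0<\omega<2$,

$$\frac12+\max\Big\{\frac\beta\delta,\frac{\delta\kappa}4\Big\}\ \le\ \tau(\omega)\ \le\ \frac12+\frac\beta\delta+\frac{\delta\kappa}4 . \tag{7}$$

If $M$ is diagonally dominant, then $\beta\le1/2$.

**Proof** Put $m:=x^*Mx$ and $d:=x^*Dx$. Then $x^*(D/2+L)x=m/2+\mathrm i\eta$ with $\eta$ real, and $x^*Bx=\delta d/2+m/2+\mathrm i\eta$. Therefore

$$\frac{|x^*Bx|^2}{m\,\delta d}=\frac12+\frac{m^2/4+\eta^2}{\delta\,md}+\frac{\delta d}{4m},$$

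which gives (7).

Diagonal dominance implies $|x^*Lx|\le d/2$. Then (6), with $a=d$ and $\lambda=x^*Lx$, gives $|x^*(D/2+L)x|^2\le dm/2$. ∎

## 4. Parallel SOR for the Symmetric Linear Complementarity Problem

We first bound the time of Algorithm 2.2 from below. The splitting need not be regular.

**Theorem 4.1 (Lower bound)** Let $M$ be positive definite. For every partition and all positive factors $\omega_\ell$, Algorithm 2.2 has

$$S\ \ge\ \tfrac12\max\{\sqrt\kappa,\ \chi\}.$$

If every $\omega_\ell<2/(1+\sigma)$, as for the common factor of Ref. 1, then also $S\ge\sigma\kappa/2$.

**Proof** Assume $S<\infty$. We use two families of problems, each with a parameter $t>0$.

First fix $\ell$. Let $\bar z$ have component $t$ in position $\ell$ and zeros elsewhere. Choose $q$ so that $M\bar z+q$ has component 0 in position $\ell$ and $t$ elsewhere. Obtain $z^0$ by adding 1 to $\bar z_\ell$.

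Given any number of sweeps, take $t$ large. During those sweeps the other variables remain zero, and each sweep multiplies $z_\ell-\bar z_\ell$ by $1-\omega_\ell$. Hence $S\ge\sum_i|1-\omega_\ell|^i$. It follows that $\omega_\ell<2$ and $2-\omega_\ell\ge1/S$, so

$$\delta_\ell\ge\frac1{2S}\qquad\text{for all }\ell. \tag{8}$$

Next let all components of $\bar z$ equal $t$, and take $q=-M\bar z$ and $z^0=\bar z+e$, with $e$ arbitrary. For large $t$ the projection is inactive during any prescribed number of sweeps. The errors are then $G^ie$, where $G:=I-B^{-1}M$. Hence

$$\sum_i\|G^ie\|_M\le S\|e\|_M .$$

Thus $\sum_iG^i$ converges. Its sum is $(I-G)^{-1}=M^{-1}B$, and so

$$e^TBe=e^TM(M^{-1}Be)\le S\,e^TMe .$$

Since $B+B^T=M_0+\operatorname{diag}(\delta_\ell M_{\ell\ell})$, we conclude that

$$2S\ \ge\ \big[M_0+\operatorname{diag}(\delta_\ell M_{\ell\ell})\big]\ \ge\ \max\{\chi,\ \kappa\min_\ell\delta_\ell\}. \tag{9}$$

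By (8), $4S^2\ge\kappa$. Finally, $\omega_\ell<2/(1+\sigma)$ means that $\delta_\ell>\sigma$. ∎

Thus a common factor below $2/(1+\sigma)$ loses the square-root gain as soon as $\sigma\gg\kappa^{-1/2}$, even if the coupling is weak and confined to a few rows. The remedy within Algorithm 2.2 is to reduce the factor only in those rows. Let $\Lambda$ be a diagonal matrix such that

$$2|x^*L_1x|\le x^*\Lambda x\qquad\text{for all }x\in C^n. \tag{10}$$

The choice $\Lambda=\Sigma$ always satisfies (10). It leads to weights of the $\ell_1$ type used in Ref. 8.

**Theorem 4.2 (The cost of the partition is additive)** Let $M$ be positive definite, let $0<\omega<2$, and let $\Lambda$ satisfy (10). Choose

$$\frac1{\omega_\ell}=\frac1\omega+\frac{\Lambda_{\ell\ell}}{2M_{\ell\ell}} . \tag{11}$$

Then the splitting of Algorithm 2.2 is regular and

$$\tau(B)\le\tau(\omega)+\tfrac12[\Lambda].$$

**Proof** We have $B=(D/\omega+L)+(\Lambda/2-L_1)$. Put

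$$b:=x^*(D/\omega+L)x,\quad c:=x^*(\Lambda/2-L_1)x,\quad m:=x^*Mx,\quad d:=x^*Dx .$$

By (10), $\operatorname{Re}c\ge0$. Hence $x^*Qx=\delta d+2\operatorname{Re}c>0$ for $x\neq0$. By the definition of $\tau(\omega)$ and by (6),

$$|b|^2\le\tau(\omega)\,m\,\delta d,\qquad |c|^2\le\tfrac12(x^*\Lambda x)\,2\operatorname{Re}c\le\tfrac12[\Lambda]\,m\,2\operatorname{Re}c .$$

The triangle and Cauchy-Schwarz inequalities now give

$$|b+c|^2\le\big(\tau(\omega)+\tfrac12[\Lambda]\big)\,m\,(\delta d+2\operatorname{Re}c).\qquad ∎$$

**Corollary 4.3 (Best time of parallel SOR)** Let $M$ be positive definite and diagonally dominant. For every partition, Algorithm 2.2 satisfies

$$\tfrac12\max\{\sqrt\kappa,\chi\}\ \le\ \inf_\Omega S\ \le\ 10\sqrt\kappa+4\chi .$$

The upper bound holds for the factors (11) with $\Lambda=\Sigma$ and $\omega=2/(1+\kappa^{-1/2})$.

**Proof** Here $\delta=\kappa^{-1/2}$, so Lemma 3.3 gives $\tau(\omega)\le\frac54\sqrt\kappa$. The matrix $M_0-\Sigma$ is diagonally dominant with nonnegative diagonal. It is therefore positive semidefinite, and $\psi\le\chi$. Apply Theorems 3.1, 4.1 and 4.2. ∎

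The quantities $\kappa$, $\chi$ and $\inf_\Omega S$ are unchanged by positive diagonal scaling. The two-sided bound therefore extends to every matrix that can be scaled to diagonal dominance. This includes every positive definite matrix with nonpositive off-diagonal entries, for which one may scale by the vector $M^{-1}(1,\dots,1)^T$.

**Remark 4.4** The additive term is also unavoidable for every positive definite $M$ that is block tridiagonal with respect to a consecutive partition. Suppose Algorithm 2.2 uses a regular splitting, and put $\Lambda:=\operatorname{diag}(\delta_\ell M_{\ell\ell})$. Regularity says that $\Lambda-L_1-L_1^T$ is positive definite. Multiplying each $x_{I_j}$ by $e^{\mathrm ij\varphi}$ rotates $x^*L_1x$ through the angle $-\varphi$ and leaves $x^*\Lambda x$ fixed. So $\Lambda$ satisfies (10), and (9) gives $S\ge\frac12[\Lambda]$. The least additive term available in Theorem 4.2 is thus a lower bound on the time of every regular choice of factors.

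**Example 4.5 (Obstacle problem in strips)** Let $M$ be the five-point Dirichlet Laplacian on an $N\times N$ grid. Cut the grid into $k$ strips of $N/k$ consecutive grid rows, where $k\ge2$ divides $N$.

The lowest eigenvector is $v_{ij}=s_is_j$, with $s_i:=\sin(\pi i/(N+1))$. Its eigenvalue lies between $8/(N+1)^2$ and $2\pi^2/(N+1)^2$, so $\kappa=\Theta(N^2)$. At least $k/3$ of the cuts follow a grid row $i\in[N/4,3N/4]$, and there $s_is_{i+1}\ge1/4$. Hence

$$\frac{v^T(M_0-M)v}{v^Tv}=\frac4{N+1}\sum_{\text{cuts}}s_is_{i+1}\ge\frac k{3(N+1)},\qquad\text{so}\qquad \chi\ge\frac{k(N+1)}{6\pi^2}.$$

In each grid column, the square of any entry is at most $(N+1)/4$ times the sum of the squared differences along that column. Thus $\psi\le(k-1)(N+1)/2$.

By Theorems 4.1 and 4.2, the best factors give $S=\Theta(kN)$. The common factor of Ref. 1 gives $S\ge\kappa/8$, because $\sigma\ge1/4$. A sweep costs each processor $\Theta(N^2/k)$ operations. Even with the best factors and free communication, the parallel running time is therefore $\Theta(N^3)$ for every $k$. One processor achieves the same order.

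## 5. Parallel SOR with Overrelaxed Exchange

In Algorithm 2.2 a processor simply overwrites its copies of the other processors' variables. We now make the copies into unknowns and overrelax them too. An early instance of acceleration by SOR on an enlarged system is the doubling of Golub and Varga (Ref. 15). Here only the couplings between blocks are enlarged. The copies are swept backward, and this restores the effect of the serial ordering across blocks.

Call $\{\ell,s\}$ a *link* if $M_{\ell s}\ne0$ and $\ell,s$ lie in different blocks. Each link carries two unconstrained variables: a copy $y_{\ell s}$ of $z_\ell$ and a copy $y_{s\ell}$ of $z_s$.

**Algorithm 5.1 (Parallel SOR with overrelaxed exchange)** Let $0<\omega<2$ and $z^0\ge0$, and start with $y_{\ell s}=z^0_\ell$ on every link. Repeat the following two steps, always using the latest values.

(i) For all blocks $I_j$ in parallel, and for $\ell\in I_j$ in increasing order, set

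$$z_\ell\leftarrow\Big(z_\ell-\frac{\omega}{(1+2\sigma_\ell)M_{\ell\ell}}\Big(q_\ell+\sum_{s\in I_j}M_{\ell s}z_s+\sum_{s\notin I_j}\big(M_{\ell s}y_{s\ell}+2|M_{\ell s}|(z_\ell-y_{\ell s})\big)\Big)\Big)_+ .$$

(ii) Exchange the new values of $z$. For all links in parallel, with $\ell>s$ and $\epsilon:=\operatorname{sign}M_{\ell s}$, set in turn

$$y_{\ell s}\leftarrow y_{\ell s}-\omega\big(y_{\ell s}-z_\ell-\tfrac\epsilon2(y_{s\ell}-z_s)\big),$$

$$y_{s\ell}\leftarrow y_{s\ell}-\omega\big(y_{s\ell}-z_s-\tfrac\epsilon2(y_{\ell s}-z_\ell)\big).$$

Both processors of a link can store its two copies and perform step (ii) independently. The messages are then exactly those of Algorithm 2.2. The extra storage and work are constant per link.

To analyze the method, let $Pz$ be the vector of exact copies, $(Pz)_{\ell s}:=z_\ell$. Define matrices $W$, $L_E$ and $R$ on the copies, block diagonal over the links. On a link with $\ell>s$, in the coordinates $(y_{s\ell},y_{\ell s})$, their blocks are

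$$W=|M_{\ell s}|\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad L_E=\begin{bmatrix}0&0\\M_{\ell s}&0\end{bmatrix},\qquad R=2W-L_E-L_E^T .$$

Then $P^TWP=\Sigma$ and $P^TL_EP=L_1$, and

$$\|y\|_W^2\le\|y\|_R^2\le3\|y\|_W^2 . \tag{12}$$

Put

$$\hat f(z,y):=f(z)+\tfrac12\|Pz-y\|_R^2 .$$

The Hessian of $\hat f$ is

$$\hat M=\begin{bmatrix}M_0+2\Sigma&-P^TR\\-RP&R\end{bmatrix}.$$

It is positive definite, and it has no entry joining $z$-variables of different blocks.

Differentiating $\hat f$ shows that Algorithm 5.1 is ordinary serial SOR for $\hat f$, with the single factor $\omega$, on the set $\{z\ge0,\ y\text{ free}\}$. The $z$-variables come first, and on each link $y_{\ell s}$ precedes $y_{s\ell}$ when $\ell>s$. In this ordering the diagonal and strictly lower triangular parts of $\hat M$ are

$$\hat D=\begin{bmatrix}D+2\Sigma&0\\0&2W\end{bmatrix},\qquad \hat L=\begin{bmatrix}K&0\\-RP&-L_E^T\end{bmatrix}.$$

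Let $\hat\beta$, $\hat\kappa$ and $\hat\tau(\omega)$ be the constants of Lemma 3.3 for $\hat M$.

**Lemma 5.2 (Constants of the enlarged problem)** For every positive definite $M$ and every partition,

$$\hat\beta\le\max\{\beta,4\},\qquad \hat\kappa\le\max\{\kappa+6\psi,\,4\}.$$

**Proof** Let $x=(z,y)$ be complex. Put $u:=Pz$, $g:=u-y$ and

$$m:=z^*Mz,\quad d:=z^*Dz,\quad m_1:=\|g\|_R^2,\quad d_1:=2\|u\|_W^2+2\|y\|_W^2 .$$

Then $x^*\hat Mx=m+m_1$ and $x^*\hat Dx=d+d_1$. By (12), $m_1\le3d_1$.

Let $\eta:=\operatorname{Im}z^*Lz$ and $\hat\eta:=\operatorname{Im}x^*\hat Lx$, and let $H$ be the Hermitian matrix $(L_E-L_E^T)/(2\mathrm i)$. Then

$$\eta=\operatorname{Im}z^*Kz+u^*Hu,\qquad \hat\eta=\operatorname{Im}z^*Kz-\operatorname{Im}y^*Ru+y^*Hy .$$

The sign of the last term comes from the backward order in step (ii). Since $y^*Ry$ is real, subtraction gives

$$\hat\eta-\eta=-\operatorname{Im}y^*Rg-\operatorname{Re}\,(u+y)^*Hg .$$

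The matrix $W^{-1/2}HW^{-1/2}$ has norm at most $1/2$. By (12),

$$|\hat\eta-\eta|\le\|g\|_R\Big(\big(\sqrt3+\tfrac12\big)\|y\|_W+\tfrac12\|u\|_W\Big).$$

Because $(\sqrt3+\frac12)^2+\frac14<6$, this gives $(\hat\eta-\eta)^2\le3m_1d_1$. Together with $m_1\le3d_1$, we obtain

$$\big|m_1/2+\mathrm i(\hat\eta-\eta)\big|^2\le4m_1d_1 .$$

Therefore

$$\begin{aligned}|x^*(\hat D/2+\hat L)x|&\le|m/2+\mathrm i\eta|+\big|m_1/2+\mathrm i(\hat\eta-\eta)\big|\\&\le\sqrt{\beta md}+\sqrt{4m_1d_1}\\&\le\sqrt{\max\{\beta,4\}\,(m+m_1)(d+d_1)} .\end{aligned}$$

This proves the first bound.

For the second, use $\|y\|_W^2\le2\|u\|_W^2+2m_1$ and $\|u\|_W^2=z^*\Sigma z\le\psi m$. They give $d+d_1\le(\kappa+6\psi)m+4m_1$. ∎

**Theorem 5.3 (Serial speed on every partition)** Let $M$ be positive definite. For every partition, every $q$ and every $\omega\in(0,2)$, the iterates of Algorithm 5.1 satisfy

$$f(z^i)-f(\bar z)\le14\Big(1-\frac1{\hat\tau(\omega)}\Big)^i\big(f(z^0)-f(\bar z)\big). \tag{13}$$

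Moreover,

$$\hat\tau(\omega)\le(20+6\sigma)\,\tau(\omega),\qquad \inf_\omega\hat\tau(\omega)\le8\sqrt{4+6\sigma}\ \inf_\omega\tau(\omega). \tag{14}$$

If $M$ is also diagonally dominant and $\omega=2/(1+\kappa^{-1/2})$, then

$$S\le50\sqrt\kappa .$$

This is at most 100 times the convergence time of serial SOR with any ordering and any fixed row factors.

**Proof** We have $f\le\hat f$, with equality at the starting point, and the two constrained minima coincide. So (13) is Theorem 3.1 applied to $\hat f$, and $S\le8\hat\tau(\omega)$.

Recall that $\beta\ge1/4$, $\kappa\ge1$ and $\psi\le\sigma\kappa$. Lemma 5.2 then gives $\hat\beta\le16\beta$ and $\hat\kappa\le(4+6\sigma)\kappa$. By the upper bound in (7),

$$\hat\tau(\omega)\le\frac12+\frac{16\beta}\delta+\frac{(4+6\sigma)\delta\kappa}4 .$$

Comparison with the lower bound in (7) proves the first inequality in (14). The minimum of the right side over $\delta>0$ is $\frac12+4\sqrt{(4+6\sigma)\beta\kappa}$. By (7), $\tau(\omega)\ge\frac12+\frac12\sqrt{\beta\kappa}$ for every $\omega$. This proves the second inequality.

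If $M$ is diagonally dominant, then $\beta\le1/2$ and $\sigma\le1$. Hence $\hat\beta\le4$ and $\hat\kappa\le7\kappa$. With $\delta=\kappa^{-1/2}$, (7) gives $\hat\tau(\omega)\le\frac{25}4\sqrt\kappa$, so $S\le50\sqrt\kappa$. The last assertion follows from Theorem 4.1 with $k=1$. ∎

**Remark 5.4** In Example 4.5, Algorithm 5.1 has $S=O(N)$ for every $k$. Its parallel running time is $O(N^3/k)$, against $\Theta(N^3)$ for the best version of Algorithm 2.2.

For a general positive definite $M$, (14) compares the rate bounds of Theorem 3.1, which are sharp in the sense of part (b). The comparison of actual worst-case times on the orthant is the one stated for diagonally dominant matrices.

## 6. Parallel Solution of Linear Programs

Algorithm 5.1 is defined whenever $M$ is symmetric with positive diagonal. In the semidefinite case it retains the full interval of relaxation factors.

**Theorem 6.1 (Semidefinite problems)** Let $M$ be symmetric positive semidefinite with positive diagonal, and let (1) be solvable. For every partition and every $\omega\in(0,2)$, the iterates $z^i$ of Algorithm 5.1 converge R-linearly to a solution of (1).

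**Proof** The function $\hat f$ is convex and bounded below on the polyhedron $\{z\ge0,\ y\text{ free}\}$. The splitting is regular, since its matrix $Q$ is $\delta\hat D$. By Theorem 2.4 the iterates converge R-linearly to a minimizer $(z,y)$ of $\hat f$. As $R$ is positive definite, $y=Pz$, and $z$ minimizes $f$ on $R^n_+$. ∎

Consider now a solvable linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax\ge b,\ x\ge0,$$

where $A$ has no zero row. For all sufficiently small $\varepsilon>0$, its least 2-norm solution is $(A^Tu+v-c)/\varepsilon$, where $(u,v)$ is any solution of

$$\min_{(u,v)\ge0}\ \tfrac12\|A^Tu+v-c\|^2-\varepsilon b^Tu ;$$

see Refs. 1 and 16. This problem is solvable, and its Hessian is positive semidefinite with positive diagonal.

For such a fixed $\varepsilon$, Theorem 6.1 shows that Algorithm 5.1 produces a sequence converging R-linearly to the least 2-norm solution. This holds for every $\omega\in(0,2)$, however strongly the blocks are coupled. The algorithm needs the entries of the Hessian that join different blocks. We make no claim of acceleration in this singular case.

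## 7. Conclusion

For diagonally dominant positive definite problems, the best convergence time of parallel SOR with fixed row factors is of order $\sqrt\kappa+\chi$. The term $\chi$ can cancel the whole benefit of using several processors. It disappears when the exchanged values are overrelaxed along with the unknowns, with no increase in communication. Both upper bounds come from one estimate, valid for every regular splitting of a positive definite matrix.

The lower bound does not cover factors that change between sweeps, or the line search variant of Ref. 1. It also remains to find a quantity that plays the role of $\tau(B)$ for the singular matrices arising from linear programs.
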